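\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{\Large\bf Monotone likelihood ratio and optimal confidence bounds
based on longest success runs in Bernoulli trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the success probability $p$ should be inferred when the longest
run $L(n)$ is all that is recorded of $n$ i.i.d.\ coin tosses. We prove that
$L(n)$ has a strictly monotone likelihood ratio for every $n$. Uniformly most
accurate one-sided confidence bounds therefore exist among randomized
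procedures based on $L(n)$. The method also shows that the likelihood is
unimodal, and that linear consecutive-$k$-out-of-$n$ systems with i.i.d.\
absolutely continuous component lifetimes are likelihood ratio ordered in both
$k$ and $n$, for all $k\le n$. For fixed $p$, the Fisher information of $L(n)$
is asymptotic to $(\ln n)^2$ times a nonconstant periodic function of $\ln n$.
In particular, an additional toss decreases it infinitely often.

\medskip\noindent
{\footnotesize {\em AMS subject classification.} Primary 60E15, 62F25;
secondary 60C05, 60G70, 62N05.\\
{\em Keywords and phrases.} Longest run, monotone likelihood ratio, total
positivity, log-concavity, confidence interval, Fisher information.}
\end{abstract}

\section{Introduction}
The longest run has served as a test statistic at least since 1941, when
Mosteller \cite{Mos} applied it to quality control charts. Bateman \cite{Bat}
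studied its power a few years later, and many subsequent uses are collected in
\cite{BK}. It is also the feature of a long record that tends to survive when
the rest is forgotten: the longest dry spell, or the longest winning streak.

Let $X_1,X_2,\ldots$ be i.i.d.\ with $\P_p(X_i=1)=p$ and
$\P_p(X_i=0)=q:=1-p$. Put $S_n=X_1+\cdots+X_n$, and let $L(n)$ be the length
of the longest block of consecutive ones in $X_1,\ldots,X_n$. For $0<p<1$,
Erd\H{o}s and R\'enyi \cite{ER} showed that
\begin{equation}\label{ER}
L(n)\sim \ell(n):=\log_{1/p}n \quad\text{a.s.},
\end{equation}
so $L(n)$ determines $p$ in the limit. Its fluctuations were described by
Gordon, Schilling and Waterman \cite{GSW}. Konstantopoulos, Liu and Yang
\cite{KLY} found the asymptotics of its Laplace transform, proved two large
deviation principles, and turned tail estimates for $L(n)$ into a confidence
interval for $p$. Their proposal raises the following question.
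{\em If only $L(n)$ is observed, is there a best way to draw inference about
$p$, and how good is it?}

The classical sufficient condition for a best one-sided procedure is a
monotone likelihood ratio \cite{KR}. It is obvious that $L(n)$ increases
stochastically with $p$, but that is weaker, and approximations to the law of
$L(n)$ do not decide the matter for finite $n$. Write
\[
\pi_k(p):=\P_p(L(n)=k)=\sum_{s=0}^n N(s,k)\,p^sq^{n-s},
\]
where $N(s,k)$ counts the binary words of length $n$ with $s$ ones and longest
run $k$. Our main result, which to our knowledge is new, is this.

\begin{theorem}[Monotone likelihood ratio]\label{mlr}
Let $0\le k<l\le n$. Then\\
(i) $N(s,l)\,N(s',k)\le N(s,k)\,N(s',l)$ whenever $s<s'$;\\
(ii) $\pi_l(p)/\pi_k(p)$ has a strictly positive derivative on $(0,1)$.
\end{theorem}

We derive it from a statement about conditioned samples. A nonnegative
sequence $f$ on $\Z$ is {\em log-concave} if its support is an interval and
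$f_j^2\ge f_{j-1}f_{j+1}$ for all $j$. For nonnegative sequences $a,b$ we write
$a\preceq b$ if $a_jb_i\le a_ib_j$ for all $i<j$. This is the likelihood ratio
order.

\begin{theorem}\label{general}
Let $Y_1,Y_2,\ldots$ be i.i.d.\ on $\{0,1,\ldots\}$ with a log-concave mass
function. Let $M_{m,s}$ be the mass function of $\max(Y_1,\ldots,Y_m)$ given
$Y_1+\cdots+Y_m=s$. If $m\ge m'\ge1$, $s\le s'$, and both conditioning events
have positive probability, then $M_{m,s}\preceq M_{m',s'}$.
\end{theorem}

The closest earlier result is Efron's theorem \cite{Efron} (see \cite{SW} for
later work), which gives monotonicity in $s$ for the usual stochastic order.
The delicate part of Theorem \ref{general} is the dependence on $m$. An extra
summand makes the others smaller, but it is itself one more candidate for the
maximum.

Next consider, for $1\le k\le n$,
\[
h_{n,k}(p):=\frac{d}{dp}\,\P_p(L(n)\ge k).
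\]
This is the density of $\min_{0\le i\le n-k}\max(U_{i+1},\ldots,U_{i+k})$, with
$U_i$ i.i.d.\ uniform on $(0,1)$, that is, of the threshold value of $p$ at
which a run of length $k$ appears.

\begin{theorem}\label{threshold}
For all $1\le k\le n$, the following hold on $(0,1)$:\\
(i) $h_{n,k+1}/h_{n,k}$ is strictly increasing, provided $k<n$;\\
(ii) $h_{n,k}$ is log-concave;\\
(iii) $h_{n+1,k}/h_{n,k}$ is strictly decreasing.
\end{theorem}

In reliability theory the threshold is the lifetime of a linear
consecutive-$k$-out-of-$n$:F system. If the components are i.i.d.\ with an
absolutely continuous distribution function $G$, the lifetime has density
$h_{n,k}(G)\,G'$. So (i) and (iii) order these systems in likelihood ratio.
Navarro and Eryilmaz \cite{NE} obtained likelihood ratio orderings for
$2k\ge n$, where $\P_p(L(n)\ge k)=p^k(1+(n-k)q)$, and further comparisons are
in \cite{DZH}. We know of no earlier result covering all $k$ and $n$.

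These theorems answer the first half of our question. Let $V$ be uniform on
$(0,1)$ and independent of the trials. Put $W=L(n)+V$ and
$F_p(w)=\P_p(W\le w)$, and, for $0<\alpha<1$, define
\[
C^-=\{p\in(0,1):F_p(W)\le1-\alpha\},\qquad
C^+=\{p\in(0,1):F_p(W)\ge\alpha\}.
\]
Since $F_p(w)$ decreases in $p$, the set $C^-$ gives a lower confidence bound
and $C^+$ an upper one.

\begin{corollary}[Optimal inference from the longest run]\label{optimal}
Let $n\ge1$.\\
(i) Both $C^-$ and $C^+$ have coverage probability exactly $1-\alpha$. If $C$
is any confidence set of level $1-\alpha$ that depends only on $L(n)$ and on
independent randomization, then
\[
\P_p(p'\in C^-)\le\P_p(p'\in C)\ \text{ for }p'<p,\qquad
\P_p(p'\in C^+)\le\P_p(p'\in C)\ \text{ for }p'>p.
\]
(ii) There are $0=\widehat p_0<\widehat p_1<\cdots<\widehat p_n=1$ such that the
likelihood $\pi_k$ is strictly increasing on $[0,\widehat p_k]$ and strictly
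decreasing on $[\widehat p_k,1]$.
\end{corollary}

For the second half, let $I_n(p)=\sum_k\pi_k'(p)^2/\pi_k(p)$ be the Fisher
information of $L(n)$.

\begin{theorem}\label{fisher}
For fixed $0<p<1$, as $n\to\infty$,
\[
I_n(p)\sim\frac{\ell(n)^2}{p^2}\,J(nq),\qquad
J(t):=\sum_{k\in\Z}\psi(tp^k),\qquad
\psi(x):=\frac{q^2x^2e^{-x}}{1-e^{-qx}}.
\]
The function $J$ is positive, continuous and nonconstant, and $J(pt)=J(t)$.
Consequently $I_{n+1}(p)<I_n(p)$ for infinitely many $n$.
\end{theorem}

Thus the longest run among $n$ tosses is worth on the order of $(\ln n)^2$
fully observed tosses. The function $J$ is the information for the location of
a rounded Gumbel variable. In that role it is known from the analysis of
cardinality sketches \cite{PW}.

\begin{remark}
Theorem \ref{mlr} does not come from a monotone coupling of the words
conditioned on $L(n)=k$ and on $L(n)=k+1$. The word $10101$, for instance, lies
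below no word of length $5$ with longest run $2$.
\end{remark}

\begin{remark}
Theorem \ref{mlr} asserts total positivity of order two. Order three fails.
For $n=10$, rows $s=7,8,9$ and columns $k=4,5,6$ of $N$ give
\[
\det\begin{pmatrix}40&24&12\\12&12&9\\0&2&2\end{pmatrix}=-48.
\]
Row $s=10$ vanishes in these columns. By the Cauchy--Binet formula,
$\det(\pi_k(p_i))<0$ as well, if $p_i/(1-p_i)=it$ for $i=1,2,3$ and $t$ is
large.
\end{remark}

Section \ref{secLR} proves Theorems \ref{general} and \ref{mlr}. Theorem
\ref{threshold} is proved in Section \ref{secTH} and Theorem \ref{fisher} in
Section \ref{secFI}. In Section \ref{secINF} we prove Corollary \ref{optimal},
find the best order of length of a confidence interval for fixed $p$, and
examine the coverage of the interval of \cite{KLY} as $p\to1$. Section
\ref{secOP} lists open problems. Throughout, $L(0)=0$ and
\[
Q_{n,k}=Q_{n,k}(p):=\P_p(L(n)<k).
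\]

\section{Likelihood ratio inequalities}\label{secLR}
The law of a discrete maximum is awkward because of ties. We avoid them by
letting the truncation level vary continuously. We then compare different
sample sizes through a size-biasing identity.

Three standard facts about nonzero, nonnegative, finitely supported sequences
will be used (see \cite{Karlin} and \cite[Section 1.C]{SS}). The relation
$\preceq$ is transitive. Convolution preserves log-concavity. If $a\preceq b$
and $g$ is log-concave, then $a*g\preceq b*g$.

Fix a log-concave sequence $f$ on $\{0,1,\ldots\}$ with $f_0>0$, not
necessarily summable. For real $x\ge0$ and $k=\lceil x\rceil$, put
\[
f^x_j=\begin{cases}f_j,&j<k,\\(x-k+1)f_k,&j=k,\\0,&j>k,\end{cases}
\qquad\qquad c_x(m,s)=\big((f^x)^{*m}\big)_s,
\]
where $m\ge0$, $s\in\Z$, and the zeroth convolution power is the unit mass
$\delta_0$. The function $x\mapsto c_x(m,s)$ is continuous and nondecreasing.
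For $m\ge1$,
\begin{equation}\label{deriv}
\frac{\partial}{\partial x}c_x(m,s)=m f_k\,c_x(m-1,s-k),\qquad k-1<x<k.
\end{equation}
Parts (a)--(c) of the next lemma are classical; for (b) see \cite{KP}. Part (d)
is the main step.

\begin{lemma}\label{four}
Let $0\le x\le y$ and $m\ge0$. Then\\
(a) $c_x(m,\cdot)$ is log-concave, and its support is an interval starting
at $0$;\\
(b) $c_x(m,\cdot)\preceq c_x(m+1,\cdot)$;\\
(c) $c_x(m,\cdot)\preceq c_y(m,\cdot)$;\\
(d) $c_y(m+1,s)\,c_x(m,s)\le c_x(m+1,s)\,c_y(m,s)$ for every $s$.
\end{lemma}

\begin{proof}
Truncating a log-concave sequence and reducing its last term preserves
log-concavity. Hence $f^x$ is log-concave and (a) follows. Convolving
$\delta_0\preceq f^x$ with $c_x(m,\cdot)$ gives (b). On the support of $f^y$,
the ratio $f^x_j/f^y_j$ equals $1$ for $j<\lceil x\rceil$, is at most $1$ for
$j=\lceil x\rceil$, and vanishes afterwards. So $f^x\preceq f^y$, and replacing
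the $m$ convolution factors one at a time gives (c).

Part (d) is trivial if $c_x(m,s)=0$, and is an equality if $s=0$. Otherwise
$m,s\ge1$, and both $c_u(m,s)$ and $c_u(m+1,s)$ are positive for all $u\ge x$.
Take such a $u$ with $k-1<u<k$. Writing $s$ as the sum of its $m$ parts and
using their symmetry, we have
\[
s\,c_u(m,s)=m\sum_{j=1}^k j f^u_j\,c_u(m-1,s-j).
\]
When \eqref{deriv} is divided by this identity, the factor $m$ cancels:
\begin{equation}\label{logderiv}
\frac{\partial}{\partial u}\ln c_u(m,s)
=\frac{s f_k\,c_u(m-1,s-k)}{\sum_{j=1}^k j f^u_j\,c_u(m-1,s-j)}.
\end{equation}
For $j\le k$, part (b) gives
\[
c_u(m,s-k)\,c_u(m-1,s-j)\le c_u(m-1,s-k)\,c_u(m,s-j).
\]
Multiplying by $jf^u_j$ and summing over $j$ shows that \eqref{logderiv} does
not increase when $m$ is replaced by $m+1$. Integration over $x\le u\le y$
gives (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
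Let $f$ be the mass function of $Y_1$, and let $a$ be the least point of its
support. Subtracting $a$ from each $Y_i$ replaces $s$ and $s'$ by
$s-ma\le s'-m'a$, so we may assume $f_0>0$. The case $s=0$ is trivial. By Lemma
\ref{four}(a) and $f_0>0$, the conditioning event has positive probability for
every pair $(m'',s'')$ with $m''\ge m'$ and $0\le s''\le s'$. By transitivity
it thus suffices to prove
\begin{equation}\label{steps}
M_{m+1,s}\preceq M_{m,s}\qquad\text{and}\qquad M_{m,s}\preceq M_{m,s+1}
\end{equation}
for $m,s\ge1$, whenever both sides are defined. As $s\ge1$, the maximum is at
least $1$. For $k\ge1$, \eqref{deriv} shows that $M_{m,s}(k)$ equals, up to a
factor not depending on $k$,
\begin{equation}\label{integral}
c_k(m,s)-c_{k-1}(m,s)=m f_k\int_{k-1}^k c_x(m-1,s-k)\,dx.
\end{equation}

Let $1\le k<l$, $x\in(k-1,k)$ and $y\in(l-1,l)$. We claim that
\begin{align}
c_y(m,s-l)\,c_x(m-1,s-k)&\le c_x(m,s-k)\,c_y(m-1,s-l),\label{first}\\
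c_y(m-1,s-l)\,c_x(m-1,s+1-k)&\le c_x(m-1,s-k)\,c_y(m-1,s+1-l).\label{second}
\end{align}
In each case we may assume that the left side is positive. Then $s-l\ge0$, and
all denominators below are positive by (a) and $c_y\ge c_x$. Parts (d) and (b),
in this order, give
\[
\frac{c_y(m,s-l)}{c_y(m-1,s-l)}\le\frac{c_x(m,s-l)}{c_x(m-1,s-l)}
\le\frac{c_x(m,s-k)}{c_x(m-1,s-k)},
\]
which is \eqref{first}. Parts (a) and (c), in this order, give
\[
\frac{c_x(m-1,s+1-k)}{c_x(m-1,s-k)}\le\frac{c_x(m-1,s+1-l)}{c_x(m-1,s-l)}
\le\frac{c_y(m-1,s+1-l)}{c_y(m-1,s-l)},
\]
which is \eqref{second}. Multiply \eqref{first} and \eqref{second} by $f_kf_l$
and integrate over $x$ and $y$. By \eqref{integral}, we obtain \eqref{steps}.
\end{proof}

\begin{lemma}\label{poly}
Let $a\preceq b$ be nonzero finitely supported sequences on $\{0,1,\ldots\}$
that are not proportional. Put $A(t)=\sum_i a_it^i$ and $B(t)=\sum_i b_it^i$.
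Then $(B/A)'>0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
We have $t(AB'-A'B)=\sum_{i<j}(j-i)(a_ib_j-a_jb_i)\,t^{i+j}$. All terms are
nonnegative and at least one is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mlr}]
The zeros of a word with $s$ ones cut it into $m=n-s+1$ runs, possibly empty.
This is a bijection onto the vectors of $m$ nonnegative integers with sum $s$.
The uniform law on these vectors is that of $m$ i.i.d.\ geometric variables
conditioned on their sum. So $N(s,\cdot)$ is proportional to $M_{n-s+1,s}$, and
Theorem \ref{general} gives (i).

Part (i) also says that $N(\cdot,k)\preceq N(\cdot,l)$. These sequences are not
proportional, since their supports start at $k$ and $l$. Lemma \ref{poly} with
$t=p/q$ gives (ii).
\end{proof}

\begin{remark}
With Poisson $Y_i$, Theorem \ref{general} says that the largest count among $s$
balls thrown uniformly into $m$ boxes increases in $s$ and decreases in $m$, in
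the likelihood ratio order. Also, consider a two-state Markov chain that
repeats either state with probability $p$. Its longest sojourn in $n+1$
observations is distributed as $1+L(n)$, so Theorem \ref{mlr}(ii) applies to it.
\end{remark}

\section{Threshold densities}\label{secTH}
We first express $h_{n,k}$ through words of length $n-k$. We count pivotal
trials, as in the Margulis--Russo formula, and then remove them by a bijection.

In this section $c_x$ is built from $f\equiv1$. The number of words of length
$n$ with $s$ ones and longest run less than $k$ is then
$A_{n,k}(s)=c_{k-1}(n-s+1,s)$. Call a zero of such a word {\em pivotal} if
changing it to one creates a run of length at least $k$. For $0\le s\le n-1$,
let $B_{n,k}(s)$ be the total number of pivotal zeros in these words. Counting
the nonpivotal zeros in two ways gives
\begin{equation}\label{double}
B_{n,k}(s)=(n-s)A_{n,k}(s)-(s+1)A_{n,k}(s+1).
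\end{equation}

\begin{lemma}\label{pivotal}
Let $1\le k\le n$, $n'=n-k$ and $\beta_k(s)=k(n-s+1)-(s+1)$. Then, for
$0\le s\le n-1$,
\begin{equation}\label{B}
B_{n,k}(s)=\beta_k(s)\,A_{n',k}(s-k+1)=\beta_k(s)\,c_{k-1}(n-s,s-k+1),
\end{equation}
and $\beta_k(s)>0$ whenever $A_{n',k}(s-k+1)>0$. Moreover,
\begin{equation}\label{h}
h_{n,k}(p)=\sum_{s=0}^{n-1}B_{n,k}(s)\,p^sq^{n-1-s}
=p^{k-1}\,\E_p\big[k(n'+1)-(k+1)S_{n'};\,L(n')<k\big].
\end{equation}
\end{lemma}

\begin{proof}
A zero lying between runs of lengths $a,b\le k-1$ is pivotal if and only if
$r:=a+b-k+1\ge0$. Replace the block $1^a01^b$ by $1^r$. The result is a word
counted by $A_{n',k}(s-k+1)$, with one of its $n-s$ runs marked. Conversely, a
marked run of length $r\le k-1$ arises in exactly $k-r$ ways, one for each
$a\in\{r,\ldots,k-1\}$. The sum of the positive numbers $k-r$ over the runs of
the shorter word is $k(n-s)-(s-k+1)=\beta_k(s)$. This proves \eqref{B}.

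The first equality in \eqref{h} follows by differentiating
$Q_{n,k}=\sum_sA_{n,k}(s)p^sq^{n-s}$ and using \eqref{double}. For the second,
substitute $j=s-k+1$, so that $\beta_k(s)=k(n'+1)-(k+1)j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}(i)]
We show that $B_{n,k}\preceq B_{n,k+1}$. It is enough to consider $s_1<s_2$
with $B_{n,k+1}(s_1)\,B_{n,k}(s_2)>0$. Then $s_1\ge k$ and
$s_2-k+1\le(k-1)(n-s_2)$. Hence $c_{k-1}(m,j)>0$ for all $m\ge n-s_2$ and
$0\le j\le s_2-k+1$. For $s_1\le s\le s_2$, put $m=n-s$ and $j=s-k$. By
\eqref{B},
\[
\frac{B_{n,k+1}(s)}{B_{n,k}(s)}
=\left[1+\Big(k-\frac{s+1}{n-s+1}\Big)^{-1}\right]
\cdot\frac{c_k(m,j)}{c_{k-1}(m,j)}
\cdot\frac{c_{k-1}(m,j)}{c_{k-1}(m,j+1)}.
\]
The first factor increases with $s$, because $\beta_k>0$ on this range. As $s$
increases, $j$ increases and $m$ decreases. The second factor is therefore
nondecreasing by Lemma \ref{four}(c),(d), and the third by Lemma
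\ref{four}(a),(b). Thus $B_{n,k}\preceq B_{n,k+1}$. The two supports start at
$k-1$ and $k$, so Lemma \ref{poly} and \eqref{h} finish the proof.
\end{proof}

Fix $k$, and write
\[
R_n(s)=\P_p(L(n)<k\mid S_n=s)=A_{n,k}(s)\Big/\binom ns,\qquad
\sigma_n(s)=R_n(s)-R_n(s+1).
\]
In reliability theory $(\sigma_n(s))_{0\le s<n}$ is called the signature of the
system.

\begin{lemma}\label{ulc}
The sequence $(R_n(s))_{0\le s\le n}$ is log-concave for every $n\ge0$. The
sequence $(\sigma_n(s))_{0\le s<n}$ is log-concave for every $n\ge k$.
\end{lemma}

\begin{proof}
We use induction on $n$. If $n<k$, then $R_n\equiv1$. If $n\ge k$, then
\eqref{double} and \eqref{B} give
\[
\sigma_n(s)=\frac{B_{n,k}(s)}{n\binom{n-1}{s}}
=\frac{(n-k)!}{n!}\,\beta_k(s)\,\Big(\prod_{i=0}^{k-2}(s-i)\Big)\,
R_{n-k}(s-k+1),
\]
where $R_{n-k}$ is zero at negative arguments. The last factor is log-concave
by induction. On its support, all other factors are positive and affine in $s$.
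So $\sigma_n$ is log-concave. Since $R_n(n)=0$, we have
$R_n(s)=\sum_{i\ge s}\sigma_n(i)$. This is a restriction of the convolution of
$\sigma_n$ with the indicator of $\{-n,\ldots,0\}$, so it is log-concave too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}(ii)]
If $(a_s)_{0\le s\le d}$ is log-concave, then $\sum_sa_s\binom ds p^sq^{d-s}$
is log-concave in $p\in(0,1)$ \cite[Theorem 2]{Mu}. By \eqref{h}, $h_{n,k}$ has
this form with $d=n-1$ and $a_s=n\sigma_n(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}(iii)]
Considering whether the first run of length $k$ is completed at trial $n+1$
gives the familiar recursion
\begin{equation}\label{rec}
Q_{n+1,k}=Q_{n,k}-qp^k\,Q_{n-k,k},\qquad n\ge k.
\end{equation}
Let $n'=n-k$, and let $\mu(p)$ and $v(p)$ be the mean and variance of $S_{n'}$
given $L(n')<k$. Direct differentiation gives
\[
pq\,\frac{d}{dp}Q_{n',k}=(\mu-n'p)\,Q_{n',k},\qquad pq\,\frac{d\mu}{dp}=v.
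\]
In particular $\mu\le n'p$, because $Q_{n',k}$ is nonincreasing in $p$. Put
$D=k(n'+1)-(k+1)\mu$, which is positive by Lemma \ref{pivotal}. By \eqref{h}
and \eqref{rec},
\[
h_{n,k}=p^{k-1}Q_{n',k}\,D,\qquad
h_{n+1,k}-h_{n,k}=p^{k-1}Q_{n',k}\,\big(k+\mu-(n+1)p\big).
\]
Therefore
\[
\frac{h_{n+1,k}}{h_{n,k}}=\frac{k}{k+1}+(n+1)\,\frac{p_*-p}{D},\qquad
p_*:=\frac{k(n+2)}{(k+1)(n+1)}<1.
\]
The derivative of this ratio is negative if and only if
\begin{equation}\label{goal}
(k+1)(p_*-p)\,\frac{v}{pq}<D.
\end{equation}
This is clear if $p\ge p_*$ or $v=0$. Otherwise $n'\ge1$ and
$0<u:=\mu/n'\le p<p_*$.

We bound $v$ by the usual argument for relatively log-concave laws
\cite{Whitt}. Let $\rho$ be the conditional mass function of $S_{n'}$, and let
$\nu$ be the binomial $(n',u)$ mass function. By Lemma \ref{ulc}, $\rho/\nu$ is
log-concave. So the set of $s\in\{0,\ldots,n'\}$ with $\rho_s\ge\nu_s$ is an
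interval $[a,b]$, and $\sum_s(s-a)(s-b)(\rho_s-\nu_s)\le0$. The two laws have
the same mean, whence $v\le n'u(1-u)$.

Finally, $u\le p<p_*<1$ implies $(p_*-p)/q\le(p_*-u)/(1-u)$. The left side of
\eqref{goal} is thus at most
\[
(k+1)\,n'(p_*-u)=kn'+\frac{kn'}{n+1}-(k+1)\mu<D.\qedhere
\]
\end{proof}

\section{Fisher information asymptotics}\label{secFI}
We need the well-known Poisson approximation for $L(n)$ (cf.\ \cite{GSW}) with
a relative error bound. The proof below refines the argument of
\cite[Lemma 2]{KLY}.

\begin{lemma}\label{poisson}
Let $1\le k\le n$ and $x=nqp^k$, and suppose that $\delta:=(1+kq)p^k\le1/4$.
Then, with an absolute implied constant,
\[
1-\delta\le\frac{Q_{n,k}}{Q_{n-k,k}}\le1,\qquad
\ln Q_{n,k}=-x+O\big(\delta(1+x)\big).
\]
\end{lemma}

\begin{proof}
For $i\ge k$, consider the windows of length $k$ that end in $(i-k,i]$. There
are at most $k$ of them. If one consists of ones, then either the first does,
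or a later one does and is preceded by a zero. This has probability at most
$\delta$. Harris' inequality for decreasing events gives
$1-\delta\le Q_{i,k}/Q_{i-k,k}\le1$. By \eqref{rec},
\[
\ln(Q_{i+1,k}/Q_{i,k})=-qp^k(1+O(\delta)).
\]
Sum over $k\le i<n$, and use $\ln Q_{k,k}=O(\delta)$ and $kqp^k\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fisher}]
Write $x_k=nqp^k$. The constants $c,C>0$ depend only on $p$, and $n$ is large.
Let $k_0$ be the least $k$ with $x_k\le(3/p)\ln n$. Uniformly over
$k_0\le k\le\sqrt n+1$, Lemma \ref{poisson} gives
\begin{equation}\label{unif}
\ln Q_{n,k}=-x_k\big(1+O(n^{-1/2}\ln n)\big),\qquad Q_{n-k,k}\sim Q_{n,k}.
\end{equation}

We first discard the extreme values of $k$. Since $x_{k_0}>3\ln n$, we have
$\P_p(L(n)<k_0)=O(n^{-3})$. Also $\P_p(L(n)>\sqrt n)\le np^{\sqrt n}$. As
$|\pi_k'|/\pi_k\le n/(pq)$, the indices outside $[k_0,\sqrt n]$ contribute
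$o(1)$ to $I_n(p)$.

For $k_0\le k\le\sqrt n$ we use
\[
\pi_k=Q_{n,k+1}-Q_{n,k},\qquad \pi_k'=h_{n,k}-h_{n,k+1}.
\]
By \eqref{unif},
$\pi_k\ge Q_{n,k+1}(1-e^{-qx_k/2})\ge c\,e^{-px_k}\min(1,x_k)$. By \eqref{h},
$h_{n,k}\le knp^{k-1}Q_{n-k,k}$, so $|\pi_k'|\le Ckx_ke^{-px_k}$. Since
$k/\ell(n)\le C(1+|\ln x_k|)$,
\[
\frac{\pi_k'^2}{\ell(n)^2\,\pi_k}\le C(1+|\ln x_k|)^2\,x_k(1+x_k)\,e^{-px_k}.
\]
The $x_k$ form a geometric progression. Hence the sum of this bound over
$x_k\notin[1/K,K]$ tends to $0$ as $K\to\infty$, uniformly in $n$.

For fixed $K$, boundedly many $k$ satisfy $x_k\in[1/K,K]$, and for them
$k=\ell(n)+O(1)$. Since $\E_p|S_{n'}-n'p|\le\sqrt n$, formulas \eqref{h} and
\eqref{unif} give
\[
h_{n,k}=\frac{\ell(n)}{p}\big(x_ke^{-x_k}+o(1)\big),\qquad
\pi_k=e^{-px_k}-e^{-x_k}+o(1),
\]
and likewise for $h_{n,k+1}$. Altogether,
\[
\frac{p^2I_n(p)}{\ell(n)^2}=\sum_{k\in\Z}\chi(x_k)+o(1),\qquad
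\chi(x):=\frac{(xe^{-x}-pxe^{-px})^2}{e^{-px}-e^{-x}}.
\]
The identity $(y-p)^2=q^2y+(1-y)(p^2-y)$, at $y=e^{-qx}$, shows that
\[
\chi(x)=\psi(x)+(px)^2e^{-px}-x^2e^{-x}.
\]
The last two terms telescope, so $\sum_k\chi(x_k)=J(nq)$. The series for $J$
converges locally uniformly. Hence $J$ is continuous and positive, and clearly
$J(pt)=J(t)$. In particular $J$ is bounded away from zero, and the asymptotic
formula follows.

It remains to show that $J$ is not constant. Put $\theta=\ln(1/p)$. The Fourier
coefficients of the $\theta$-periodic function $z\mapsto J(e^z)$ are
\[
\frac1\theta\int_0^\infty\psi(x)\,x^{i\omega-1}\,dx
=\frac{q^2}{\theta}\,\Gamma(2+i\omega)\sum_{j\ge0}(1+jq)^{-2-i\omega},
\qquad \omega\in\frac{2\pi}{\theta}\Z.
\]
Choose $j_0$ with $\sum_{j>j_0}(1+jq)^{-2}<1$. By Dirichlet's simultaneous
approximation theorem, some nonzero $\omega\in(2\pi/\theta)\Z$ satisfies
$\cos(\omega\ln(1+jq))\ge0$ for $1\le j\le j_0$. The term $j=0$ equals $1$, so
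the series has positive real part. Since $\Gamma$ has no zeros, this
coefficient is nonzero.

Now choose $t_1<t_2$ with $J(t_1)>J(t_2)$, and let
$n_i=\lfloor t_ip^{-r}/q\rfloor$. As $r\to\infty$ through the integers,
$I_{n_2}(p)/I_{n_1}(p)\to J(t_2)/J(t_1)<1$. This proves the last assertion.
\end{proof}

\section{Applications to inference}\label{secINF}
\begin{proof}[Proof of Corollary \ref{optimal}]
(i) Under $\P_p$ the variable $F_p(W)$ is uniform, which gives the coverage. The
rest is the argument of Karlin and Rubin \cite{KR}. The density of $W$ is
$\pi_{\lfloor w\rfloor}(p)$. For $p'<p$, Theorem \ref{mlr} shows that the
likelihood ratio of $p$ to $p'$ is nondecreasing in $w$. By the Neyman--Pearson
lemma, rejecting when $F_{p'}(W)>1-\alpha$ is most powerful among level
$\alpha$ randomized tests of $p'$ against $p$ based on $L(n)$. Rejecting when
$p'\notin C$ is one such test. This proves the claim for $C^-$, and the proof
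for $C^+$ is symmetric.

(ii) We have $\pi_0=q^n$ and $\pi_n=p^n$. For $0<k<n$, the function $\pi_k$
vanishes at $0$ and $1$, and $\pi_k'=h_{n,k}\,(1-h_{n,k+1}/h_{n,k})$. By Theorem
\ref{threshold}(i), $\pi_k'$ has exactly one zero $\widehat p_k$ in $(0,1)$,
where it changes from positive to negative. By Theorem \ref{mlr}(ii),
$\pi_{k+1}'(\widehat p_k)>0$. Hence $\widehat p_{k+1}>\widehat p_k$.
\end{proof}

A two-sided interval without randomization is obtained by the construction of
Clopper and Pearson \cite{CP}. On observing $L(n)=k$, define $p_-$ and $p_+$ by
\[
\P_{p_-}(L(n)\ge k)=\alpha/2,\qquad \P_{p_+}(L(n)\le k)=\alpha/2,
\]
with $p_-=0$ if $k=0$ and $p_+=1$ if $k=n$. The interval $[p_-,p_+]$ has level
$1-\alpha$ for every $n$. When $\alpha<1/2$, its length has the best order
attainable from $L(n)$.

\begin{proposition}
Fix $p,\alpha\in(0,1)$.\\
(i) Almost surely under $\P_p$,
\[
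p_+-p_-\sim\frac{p}{\ell(n)}\,\ln\frac{\ln(\alpha/2)}{p\,\ln(1-\alpha/2)}.
\]
(ii) Let $C_n$ be confidence intervals of level $1-\alpha$ that depend only on
$L(n)$ and on independent randomization. Then, for every $a>0$, their lengths
satisfy
\[
\liminf_{n\to\infty}\P_p\big(|C_n|\ge a/\ell(n)\big)\ge1-2\alpha-a/p.
\]
\end{proposition}

\begin{proof}
(i) By \eqref{ER} it suffices to consider observed values $k\sim\ell(n)$. For
$b>0$, put $r_n=(b/(nq))^{1/k}$. Then $r_n\to p$, and Lemma \ref{poisson} gives
$Q_{n,k}(r_n)\to e^{-b}$ and $Q_{n,k+1}(r_n)\to e^{-pb}$. By monotonicity in the
parameter,
\[
nq\,p_-^k\to-\ln(1-\alpha/2),\qquad nq\,p_+^k\to-p^{-1}\ln(\alpha/2).
\]
In particular $p_\pm\to p$. Taking the logarithm of the ratio gives (i).

(ii) Put $p_n=p+a/\ell(n)$. By Theorem \ref{mlr}, the set
$\{k:\pi_k(p)>\pi_k(p_n)\}$ is an initial segment. The total variation distance
between the two laws of $L(n)$ is therefore
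$d_n=\max_k\,(Q_{n,k}(p)-Q_{n,k}(p_n))$. If $x=nqp^k\in[1/K,K]$, Lemma
\ref{poisson} shows that this difference is
\[
e^{-x}-\exp(-xe^{a/p})+o(1)\le a/p+o(1).
\]
For the other $k$, monotonicity in $k$ makes it arbitrarily small when $K$ and
then $n$ are large. So $\limsup d_n\le a/p$. Under $\P_p$, the interval $C_n$
contains both $p$ and $p_n$ with probability at least $1-2\alpha-d_n$.
\end{proof}

We finally return to the interval of \cite[Section 5]{KLY}, which was proposed
for $p$ close to $1$. It uses $\widehat q=1-S_n/n$ as well as $L(n)$, so the
results above do not apply to it. With $\widehat\theta=-\ln(1-\widehat q)$ and
Euler's constant $\gamma$, it is
\[
\left(\exp\Big\{-\frac{\ln n-\ln(\alpha/2)}{\widehat L}\Big\},\
\exp\Big\{-\frac{\ln n-\ln\ln(2/\alpha)}{\widehat L}\Big\}\right),\qquad
\widehat L=L(n)+\frac12-\frac{\ln\widehat q+\gamma}{\widehat\theta}.
\]
In the simulations reported there it is shorter than the Wilson and
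Clopper--Pearson intervals. However, it need not have its nominal level.

\begin{proposition}
Let $p$ depend on $n$, with $q\to0$ and $nq\to\infty$.\\
(i) If $nq/(\ln n)^2\to\infty$, the coverage probability of this interval tends
to
\[
\exp(-e^{-\gamma}\alpha/2)-(\alpha/2)^{e^{-\gamma}},
\]
which is approximately $0.86$ for $\alpha=0.05$.\\
(ii) If $nq/(\ln n)^2\to0$, the coverage probability tends to $0$.
\end{proposition}

\begin{proof}
Let $\theta=\ln(1/p)$. With probability tending to one, $\widehat L$ is well
defined and positive. The interval then covers $p$ if and only if
$\ln(\alpha/2)<\ln n-\theta\widehat L<\ln\ln(2/\alpha)$. Now
\[
\ln n-\theta\widehat L=\ln\big(nqp^{L(n)}\big)+\gamma
+\Big[\ln\frac{\widehat q}{q}-\frac\theta2\Big]
+\Big(\frac{\theta}{\widehat\theta}-1\Big)(\ln\widehat q+\gamma).
\]
For $x>0$, put $k=\lceil\log_{1/p}(nq/x)\rceil$. Then $nqp^k\to x$, $k/n\to0$
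and $(1+kq)p^k\to0$. Lemma \ref{poisson} gives
$\P_p(nqp^{L(n)}>x)=Q_{n,k}\to e^{-x}$. So $nqp^{L(n)}$ converges in law to a
standard exponential variable $\xi$.

The bracket tends to $0$ in probability. By the central limit theorem for
$n\widehat q$, the last term equals $Z_n\ln(1/q)/\sqrt{nq}$, where $Z_n$ is
asymptotically standard normal. In case (i) this term tends to $0$ in
probability, and the coverage tends to
$\P(\alpha/2<e^\gamma\xi<\ln(2/\alpha))$. In case (ii) we have
$\ln(1/q)\sim\ln n$, so its absolute value tends to infinity in probability,
while the other terms are tight.
\end{proof}

\section{Open problems}\label{secOP}
We have shown that the likelihood $\pi_k(p)$ is unimodal. We do not know whether
it is always log-concave in $p$. By \cite{Mu}, it would be enough to prove that
$\P_p(L(n)=k\mid S_n=s)$ is log-concave in $s$. Lemma \ref{ulc} proves this for
the event $\{L(n)<k\}$ only.

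One may also ask whether Theorem \ref{mlr} holds for the longest stretch
containing at most $j$ failures, or for the scan statistic
$\max_{0\le i\le n-w}(S_{i+w}-S_i)$. The constraints then involve several
neighboring runs at once, so the symmetry behind \eqref{logderiv} is lost.

\begin{thebibliography}{99}
\small
\bibitem{BK} N. Balakrishnan and M. V. Koutras (2002). {\em Runs and Scans with
Applications}. Wiley.
\bibitem{Bat} G. Bateman (1948). On the power function of the longest run as a
test for randomness in a sequence of alternatives. {\em Biometrika} {\bf 35},
97--112.
\bibitem{CP} C. J. Clopper and E. S. Pearson (1934). The use of confidence or
fiducial limits illustrated in the case of the binomial. {\em Biometrika}
{\bf 26}, 404--413.
\bibitem{DZH} G. Da, B. Zheng and T. Hu (2012). Ordering consecutive
$k$-out-of-$n$:F systems. {\em Probab. Engrg. Inform. Sci.} {\bf 26}.
\bibitem{Efron} B. Efron (1965). Increasing properties of P\'olya frequency
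functions. {\em Ann. Math. Statist.} {\bf 36}, 272--279.
\bibitem{ER} P. Erd\H{o}s and A. R\'enyi (1970). On a new law of large numbers.
{\em J. Analyse Math.} {\bf 23}, 103--111.
\bibitem{GSW} L. Gordon, M. F. Schilling and M. S. Waterman (1986). An extreme
value theory for long head runs. {\em Probab. Theory Related Fields} {\bf 72},
279--287.
\bibitem{Karlin} S. Karlin (1968). {\em Total Positivity}, Vol.~I. Stanford
University Press.
\bibitem{KP} S. Karlin and F. Proschan (1960). P\'olya type distributions of
convolutions. {\em Ann. Math. Statist.} {\bf 31}, 721--736.
\bibitem{KR} S. Karlin and H. Rubin (1956). The theory of decision procedures
for distributions with monotone likelihood ratio. {\em Ann. Math. Statist.}
{\bf 27}, 272--299.
\bibitem{KLY} T. Konstantopoulos, Z. Liu and X. Yang (2015). Laplace transform
asymptotics and large deviation principles for longest success runs in
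Bernoulli trials. arXiv:1507.02935.
\bibitem{Mos} F. Mosteller (1941). Note on an application of runs to quality
control charts. {\em Ann. Math. Statist.} {\bf 12}, 228--232.
\bibitem{Mu} X. Mu (2015). Log-concavity of a mixture of beta distributions.
{\em Statist. Probab. Lett.} {\bf 99}, 125--130. arXiv:1312.2166.
\bibitem{NE} J. Navarro and S. Eryilmaz (2007). Mean residual lifetimes of
consecutive-$k$-out-of-$n$ systems. {\em J. Appl. Probab.} {\bf 44}, 82--98.
\bibitem{PW} S. Pettie and D. Wang (2021). Information theoretic limits of
cardinality estimation: Fisher meets Shannon. {\em Proc. 53rd ACM Symposium on
Theory of Computing}.
\bibitem{SW} A. Saumard and J. A. Wellner (2017). Efron's monotonicity property
for measures on $\mathbb R^2$. arXiv:1707.04472.
\bibitem{SS} M. Shaked and J. G. Shanthikumar (2007). {\em Stochastic Orders}.
Springer.
\bibitem{Whitt} W. Whitt (1985). Uniform conditional variability ordering of
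probability distributions. {\em J. Appl. Probab.} {\bf 22}, 619--633.
\end{thebibliography}

\end{document}
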